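Claude

*Autonomous unpublished manuscript*

Statistics

# Trend coefficient estimation for reversible diffusions: recurrence and directional smoothness

**Abstract**

We estimate the drift of a stationary diffusion in dimension $d\ge2$, with identity diffusion matrix and gradient drift, from a continuous record on $[0,T]$. The drift is Hölder continuous on a ball, with an order that may depend on the direction. No mixing rate is assumed. For each component, the local minimax mean-square error lies, up to constants, between $\omega(T)^2+q(T)$ and $\omega(T)^2+q(T/16)$. Here $\omega$ is an explicit rate and $q(T)$ is the probability that a given ball has not been visited by time $T$. For smoothness of order two, the rate $T^{-4/(d+4)}$ is therefore attainable if and only if $q(T)=O(T^{-4/(d+4)})$. For every component except those in the roughest directions, $\omega$ is polynomially faster than the classical anisotropic rate. An estimator that adapts to the smoothness, up to a fixed order, attains the optimal uniform rate on the ball almost surely.

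**Résumé**

**Estimation de la dérive d'une diffusion réversible : récurrence et régularité directionnelle.** Soit une diffusion stationnaire en dimension $d\ge2$, de matrice de diffusion identité, dont la dérive est un gradient höldérien sur une boule. Sans supposer de vitesse de mélange, nous encadrons le risque quadratique minimax local de chaque composante de la dérive à l'aide d'une vitesse explicite et de la probabilité de ne pas avoir visité une boule. Un estimateur adaptatif atteint presque sûrement la vitesse uniforme optimale sur cette boule.

## Version française abrégée

Sous les hypothèses (H1) et (H2), la dérive du processus (1) est estimée par le quotient (2), construit sur une somme de noyaux produits. Le résultat principal est l'encadrement (4). Il fournit une condition de récurrence nécessaire et suffisante pour atteindre la vitesse (3). La Section 3 traite de la convergence uniforme et de l'adaptation. La Section 4 contient des exemples, dont des lois invariantes à queues lourdes.

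## 1. Trend coefficient estimation

Let $d\ge2$, let $W$ be a standard Wiener process in $\mathbb R^d$, and suppose that we observe a solution of

$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T. \tag{1}$$

Fix $R\ge1$ and put $D=\{\|y\|\le R\}$ and $B=\{\|y\|<R+1\}$. Fix also $\beta=(\beta_1,\dots,\beta_d)$, with the coordinates numbered so that $0<\beta_1\le\dots\le\beta_d$.

The Hölder norm of order $b>0$ on a segment is the sum of the sup norms of the derivatives of orders $0,\dots,\lceil b\rceil-1$ and of the Hölder seminorm, with exponent $b-\lceil b\rceil+1$, of the last one. Let $\|S\|_\beta$ be the supremum, over $k$, $l$ and all segments of $B$ parallel to the $l$-th axis, of the Hölder norm of order $\beta_l$ of $S_k$. Our assumptions are:

(H1) $S=\nabla V$, where $V\in C^1(\mathbb R^d)$ and $Z=\int e^{2V}<\infty$;

(H2) $\|S\|_\beta\le L$.

Under (H1), equation (1) has a unique weak solution, which does not explode. It is ergodic and symmetric with respect to the law $\mu$ with density $f=e^{2V}/Z$. Its Dirichlet form is the closure of $\frac12\int\|\nabla\varphi\|^2d\mu$ on $C_c^\infty$ (see [7]). We take $X_0\sim\mu$, independent of $W$, and write $\mathbb P_y$ for the law of the process started at $y$. Recurrence will enter only through

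$$\tau=\inf\{t\ge0:X_t\in D\},\qquad q(t)=\mathbb P(\tau>t).$$

To define the estimators, take an integer $N\ge\beta_d$ and a function $K\in C^\infty(\mathbb R)$ such that:

(K) $K$ is supported in $[-1/d,1/d]$, $\int K=1$, and $\int s^mK(s)\,ds=0$ for $1\le m\le N$.

Set $w(s)=K(s)-\frac12K(s/2)$, $w_0=K$, and $w_n(s)=2^nw(2^ns)$ for $n\ge1$. For $j\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$, let $K_j(y)=\prod_lw_{j_l}(y_l)$. For a finite set $A\subset\mathbb N^d$, let $K_A=\sum_{j\in A}K_j$. Since $\nabla f=2Sf$, we follow Bianchi [3] in using a ratio:

$$f_{T,A}(x)=\frac1T\int_0^TK_A(x-X_t)\,dt,\qquad S_{i,T,A}(x)=\left[\frac{\partial_if_{T,A}(x)}{2f_{T,A}(x)}\right]_M. \tag{2}$$

Here $[\,\cdot\,]_M$ is the projection onto $[-M,M]$, and the ratio is set to $0$ when $f_{T,A}(x)\le0$. If $A=\prod_l\{0,\dots,J_l\}$, then $K_A$ is the usual product kernel with bandwidths $2^{-J_l}$. We shall use sets that are not boxes, as in hyperbolic wavelet estimation [12].

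Put $u_l=1/\beta_l$, $p_l(v)=\min(u_l,v)$ and $\Theta(v)=2+\sum_lp_l(v)$. The rate for the $i$-th component is

$$\omega_i(t)=t^{-\rho_i}(\log t)^{\kappa_i(1-\rho_i)},\qquad \rho_i=\min_{u_i\le v\le u_1}\frac{1+v-u_i}{\Theta(v)}<\frac12, \tag{3}$$

where $\kappa_i=1$ if $\rho_i=1/k$ for some $k<i$ with $\beta_k<\beta_{k+1}$, and $\kappa_i=0$ otherwise.

The exponent $\rho_1=1/(2+\sum_lu_l)$ is the classical anisotropic one. In (3) the numerator is at least $1$ and the denominator is at most $1/\rho_1$. Both equalities hold together only if $u_i=u_1$. Hence $\rho_i>\rho_1$ whenever $\beta_i>\beta_1$.

Let $S^0$ satisfy (H1) and $\|S^0\|_\beta<L$, and let $q^0$ be the corresponding function $q$. Denote by $\Sigma(S^0)$ the class of drifts that satisfy (H1) and (H2) and coincide with $S^0$ outside $D$. Our main result, proved in Propositions 2.4 and 2.5, is that for $\|x\|<R$ and large $T$,

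$$c\big[\omega_i(T)^2+q^0(T)\big]\le\inf_{\tilde S}\sup_{S\in\Sigma(S^0)}\mathbb E\big(\tilde S-S_i(x)\big)^2\le C\big[\omega_i(T)^2+q^0(T/16)\big]. \tag{4}$$

The infimum is over all estimators.

Bianchi [3] treats twice continuously differentiable Lipschitz gradient drifts such that $(S(y),y)\le-r\|y\|^{1-p}$ for large $\|y\|$, with $p<1$. She obtains the mean-square rate $T^{-4/(d+4)}$, with a logarithmic loss when $d=2$. Dalalyan and Reiß [5] obtain the isotropic Hölder rate for strongly concave $V$, and Strauch [13] studies exact constants over isotropic Sobolev classes. Adaptive sup-norm rates for exponentially mixing, possibly nonreversible, processes are given in [1] and [6]. Over anisotropic classes, [6] obtains the exponent $\rho_1$ for every component, provided that the harmonic mean of $\beta$ is large enough.

To our knowledge, two features of (4) are new. It replaces mixing assumptions by a necessary and sufficient condition, and it shows that the gradient structure improves the exponent $\rho_1$ for the smoother components. The second gain is componentwise: for the Euclidean norm of the whole vector, the exponent remains $\rho_1$. We do not determine sharp constants.

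From now on $i$ is fixed, and we drop it from $\rho_i,\kappa_i,\omega_i$ (keeping the symbol $\rho_1$). Unless stated otherwise, constants and the meaning of "large $T$" depend only on $d,R,\beta,L,K$ and a positive lower bound for $\mu(B)$. In lower bounds they may also depend on $S^0$ and $x$.

## 2. Mean-square asymptotic behavior

Write $\mu_T(g)=T^{-1}\int_0^Tg(X_t)\,dt$ and $Y_T=\mu_T(\mathbf 1_B)/\mu(B)$. Slow recurrence makes $Y_T$ fluctuate, but this factor cancels in the ratio (2). We therefore compare $f_{T,A}$ with $Y_Tf$ rather than with $f$.

For $j\in[0,\infty)^d$, let $|j|$ and $|j|_\infty$ be the $\ell^1$ and $\ell^\infty$ norms, and put

$$m(j)=\max_l\beta_lj_l,\qquad H(j)=2m(j)+|j|,\qquad\gamma(j)=m(j)+|j|_\infty-j_i .$$

For finite $A\subset\mathbb N^d$, define

$$b(A)=\sum_{j\notin A}2^{-\gamma(j)},\qquad\sigma(A)^2=\sum_{j\in A}\sigma_j^2,\qquad\sigma_j=2^{|j|/2+j_i-|j|_\infty}.$$

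Call $A$ *admissible* if $\sum_{j\in A}2^{|j|}\le T/\log T$. With the conventions $\partial_0f=f$ and $j_0=0$, the density and its derivative can be treated together.

**Proposition 2.1.** *Assume* (H1), *and let $x\in D$ and $\nu\in\{0,i\}$.*

(a) *Under* (H2), *$|K_j*\partial_\nu f(x)|\le C\mu(B)2^{-\gamma(j)}$ for all $j$, and $\sum_jK_j*\partial_\nu f(x)=\partial_\nu f(x)$.*

(b) *Let $T\ge3$, let $A$ be admissible, and put $\xi_\nu=\partial_\nu f_{T,A}(x)-Y_T\,K_A*\partial_\nu f(x)$. Then, for all $z>0$,*

$$\mathbb P\Big(|\xi_\nu|>C_0\,\sigma(A)\Big[\sqrt{z/T}+z/\sqrt{T\log T}\Big]\Big)\le2e^{-z},$$

*where $C_0$ depends only on $d,R,K$ and an upper bound for $\sup_B\|S\|$.*

*Proof.* Since $\nabla\log f=2S$, both $\sup_Bf$ and $\inf_Bf$ are comparable to $\mu(B)$. All the functions $K_j(x-\cdot)$ have compact support in $B$.

The moments of $w$ of orders $0,\dots,N$ vanish. So $w$ has a compactly supported primitive $\tilde w$, whose moments of orders $0,\dots,N-1$ vanish. For $j\ne0$, choose $k=k(j)$ with $j_k=|j|_\infty$. Taking a primitive in the $k$-th variable gives

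$$\partial_\nu K_j=c_j\,\partial_kF_j,\qquad c_j=2^{j_\nu-|j|_\infty}\le2^{-|j|/2}\sigma_j. \tag{5}$$

Here $F_j(y)=\prod_l2^{j_l}\phi_l(2^{j_l}y_l)$ is supported in $[-1/d,1/d]^d$. Each $\phi_l$ belongs to $\{K,K'\}$ if $j_l=0$, and to $\{w,w',\tilde w\}$ if $j_l\ge1$.

(a) On segments of $B$ parallel to the $l$-th axis we have $\partial_lf=2S_lf$. By induction and the product rule, $f$ and all the functions $\partial_kf=2S_kf$ have Hölder norm of order $\beta_l$ at most $C\mu(B)$ on these segments. For $j\ne0$, choose $l$ with $\beta_lj_l=m(j)$, so that $j_l\ge1$. Taylor's formula in the $l$-th variable and the vanishing moments of $\phi_l$ give $|F_j*\partial_kf(x)|\le C\mu(B)2^{-m(j)}$. By (5), this is the required bound. The case $j=0$ is immediate. The series converges absolutely, and its partial sums over cubes are convolutions of the continuous function $\partial_\nu f$ with an approximate identity. This identifies its sum.

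(b) By (5), the function $g=(\partial_\nu K_A)(x-\cdot)$ equals $g_0+\operatorname{div}\Phi$, where

$$g_0=\mathbf 1_{\{0\in A\}}(\partial_\nu K_0)(x-\cdot),\qquad\Phi=-\sum_{j\in A\setminus\{0\}}c_jF_j(x-\cdot)\,e_{k(j)},$$

and $e_1,\dots,e_d$ is the canonical basis. We have

$$\int|F_jF_{j'}|\le C\prod_l2^{\min(j_l,j'_l)}=C\,2^{(|j|+|j'|-|j-j'|)/2}.$$

The Schur test and the Cauchy–Schwarz inequality then give, for the Lebesgue norms,

$$s_2:=\|g_0\|_2+\|\Phi\|_2\le C\sigma(A),\qquad s_\infty:=\|g_0\|_\infty+\|\Phi\|_\infty\le C\sum_{j\in A}\sigma_j2^{|j|/2}\le C\sigma(A)\sqrt{T/\log T}.$$

Put $\tilde g=g-\mu(g)\mathbf 1_B/\mu(B)$, so that $\xi_\nu=\mu_T(\tilde g)$. We use the Feynman–Kac bound [17]: for bounded measurable $h$,

$$\frac1T\log\mathbb Ee^{T\mu_T(h)}\le\sup\Big\{\mu(h\varphi^2)-\tfrac12\mu(\|\nabla\varphi\|^2):\ \varphi\in C_c^\infty,\ \mu(\varphi^2)=1\Big\}. \tag{6}$$

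Fix such a $\varphi$, and let a bar denote the $\mu$-average over $B$. Put $\varphi_0=\varphi-\bar\varphi$ and $a^2=\int_B\|\nabla\varphi\|^2d\mu$. The Poincaré inequality on the ball gives $\int_B\varphi_0^2\,d\mu\le Ca^2$, and $|\bar\varphi|\le\mu(B)^{-1/2}$. Set

$$\Psi=\varphi^2-\overline{\varphi^2}=2\bar\varphi\varphi_0+\varphi_0^2-\overline{\varphi_0^2}.$$

Integration by parts yields

$$\mu(\tilde g\varphi^2)=\mu(g\Psi)=\mu\big([g_0-2(\Phi,S)]\Psi\big)-2\mu\big([\bar\varphi+\varphi_0](\Phi,\nabla\varphi)\big).$$

Since $\sup_Bf\le C\mu(B)$, the terms containing the factor $\bar\varphi$ are at most $Cs_2a$ in absolute value. The others are at most $Cs_\infty a^2$. Thus $|\mu(\tilde g\varphi^2)|\le C_1(s_2a+s_\infty a^2)$.

For $|\theta|\le1/(4C_1s_\infty)$, the right side of (6) with $h=\theta\tilde g$ is therefore at most

$$\sup_{a\ge0}\big(C_1|\theta|s_2a-a^2/4\big)=C_1^2\theta^2s_2^2.$$

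Chernoff's bound gives $\mathbb P(|\xi_\nu|>C[s_2\sqrt{z/T}+s_\infty z/T])\le2e^{-z}$. ∎

Bernstein inequalities are derived from (6) in [8] under global functional inequalities. The random centering by $Y_T$ lets us use only the Poincaré inequality on $B$.

We next choose the index set. Put $A_n=\{j\in\mathbb N^d:H(j)\le n\}$ and $n(t)=\lfloor\log_2(t(\log t)^\kappa)\rfloor$.

**Proposition 2.2.** *For large $t$ and $n=n(t)$,*

$$b(A_{n-2})+t^{-1/2}\sigma(A_n)\le C\omega(t),\qquad\sum_{j\in A_n}2^{|j|}\le t^{1-\rho_1}.$$

*Proof.* On $[0,u_1]$, consider $G(v)=1+v-p_i(v)-\rho\,\Theta(v)$. This function is convex and piecewise affine, and it is strictly decreasing on $[0,u_i]$. By (3), it is nonnegative and its zero set $I$ is a nonempty subinterval of $[u_i,u_1]$. Consequently $G(v)\ge c\operatorname{dist}(v,I)$.

For $k<i$, the slope of $G$ on $(u_{k+1},u_k)$ is $1-k\rho$. So $I$ is a single point if $\kappa=0$. If $\kappa=1$, then $I=[u_{k_0+1},u_{k_0}]$ with $k_0=1/\rho<i$.

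For $j\ne0$, write $m=m(j)$ and $v=|j|_\infty/m\le u_1$. Then $j_l\le mp_l(v)$ for all $l$, and

$$\psi(j):=\gamma(j)-\rho H(j)=mG(v)+[mp_i(v)-j_i]+\rho\sum_l[mp_l(v)-j_l].$$

All the terms on the right are nonnegative. If $v'$ is the point of $I$ nearest to $v$, it follows that $|j-mp(v')|\le C\psi(j)$, where $p=(p_1,\dots,p_d)$. Moreover, $H$ is Lipschitz and $H(mp(v'))=m\Theta(v')$.

Let $n\ge1$ be any integer. By the above, each $j$ with $n-1<H(j)\le n$ and $\psi(j)\le y$ lies within distance $C(1+y)$ of the set $\{np(v')/\Theta(v'):v'\in I\}$. This set is a point if $\kappa=0$, and a curve of length at most $Cn$ if $\kappa=1$. So there are at most $Cn^\kappa(1+y)^d$ such $j$, and

$$\sum_{n-1<H(j)\le n}2^{-\psi(j)}\le Cn^\kappa.$$

Now $2^{-\gamma(j)}=2^{-\rho H(j)-\psi(j)}$ and $\sigma_j^2=2^{(1-2\rho)H(j)-2\psi(j)}$. Summing over $n$, we get

$$b(A_n)\le Cn^\kappa2^{-\rho n},\qquad\sigma(A_n)^2\le Cn^\kappa2^{(1-2\rho)n}.$$

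These bounds give the first assertion. Finally, $|j|\le m(j)\sum_lu_l$ implies $|j|\le(1-2\rho_1)H(j)$. Hence $\sum_{j\in A_n}2^{|j|}\le Cn^d2^{(1-2\rho_1)n}$, which gives the second. ∎

It remains to keep $Y_T$ away from zero.

**Proposition 2.3.** *Under* (H1) *and* (H2), *there is $\varepsilon\in(0,1/4)$ such that, for large $T$,*

$$\mathbb P\big(\mu_T(\mathbf 1_B)<\varepsilon\big)\le C\big[q(T/16)+e^{-cT}\big].$$

*Proof.* The semigroup killed on $D$ is symmetric. By the spectral theorem, $q$ is the Laplace transform of a subprobability measure on $[0,\infty)$. In particular, $q$ is convex and nonincreasing, and Hölder's inequality gives

$$q(s)\le q(t)^{s/t}\quad(0<s\le t),\qquad\text{while convexity gives}\quad -q'(t)\le2q(t/2)/t. \tag{7}$$

Let $\Gamma=\{\|y\|=R+\frac12\}$ and $\Gamma'=\{R+\frac14\le\|y\|\le R+\frac34\}$. The drift is locally Hölder in $B$, so $Q(s,y)=\mathbb P_y(\tau>s)$ solves $\partial_sQ=\frac12\Delta Q+(S,\nabla Q)$ on $(0,\infty)\times(B\setminus D)$. The set $\Gamma'$ is compact and connected. The parabolic Harnack inequality [10] therefore gives

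$$\sup_{\Gamma'}Q(s,\cdot)\le C\inf_{\Gamma'}Q(s+1,\cdot),\qquad s\ge1,$$

with $C$ depending only on $d$, $R$ and $\sup_B\|S\|$. By Girsanov's theorem applied up to the exit from $B$, we have $1-Q(1,\cdot)\ge c$ on $\Gamma'$. Symmetry now yields

$$q(s+1)-q(s+2)=\int[1-Q(1,y)]\,Q(s+1,y)\,\mu(dy)\ge c\inf_{\Gamma'}Q(s+1,\cdot).$$

By convexity of $q$, we conclude that

$$\sup_{y\in\Gamma}\mathbb P_y(\tau>s)\le-Cq'(s),\qquad s\ge1. \tag{8}$$

After time $\tau$, split the path into successive passages from $D$ to $\Gamma$ and from $\Gamma$ back to $D$. Call their durations $\eta_1,\zeta_1,\eta_2,\zeta_2,\dots$. The passages of the first kind stay in $B$. Since $S$ is bounded on $B$, we have $\mathbb E[e^{-\eta_k}\mid\text{past}]\le1-c$. Conditionally on the past, $\zeta_k$ satisfies the tail bound (8).

Put $t=T/8$ and $\theta=\min\{1,(2t)^{-1}\log(1/q(t))\}$. By (7), $q(s)\le e^{-2\theta s}$ on $(0,t]$. An integration by parts then gives $\int_1^te^{\theta s}(-q'(s))\,ds\le e+1$. Hence

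$$\mathbb E\big[\exp(\theta\zeta_k\mathbf 1_{\{\zeta_k\le t\}})\mid\text{past}\big]\le1+\theta\int_0^te^{\theta s}\,\mathbb P(\zeta_k>s\mid\text{past})\,ds\le1+C_2\theta .$$

Take $n=\lfloor T/(4C_2)\rfloor$. Chernoff's bound, (7) and (8) give

$$\mathbb P\Big(\sum_{k\le n}\zeta_k>T/2\Big)\le-Cnq'(t)+e^{-\theta T/4}\le Cq(T/16)+\max\{q(T/8),e^{-T/4}\}.$$

For $\varepsilon$ small enough, we also have $\mathbb P(\sum_{k\le n}\eta_k\le\varepsilon T)\le e^{\varepsilon T}(1-c)^n\le e^{-c'T}$.

Suppose that $\mu_T(\mathbf 1_B)<\varepsilon$ and $\sum_{k\le n}\eta_k>\varepsilon T$. Then the $n$-th cycle ends after $T$, and the time spent outside $B$ before $T$ exceeds $3T/4$. So either $\tau>T/4$ or $\sum_{k\le n}\zeta_k>T/2$. Adding the probabilities completes the proof. ∎

The decomposition into cycles and the Fuk–Nagaev truncation are classical. For scalar diffusions, [11] derives polynomial deviation bounds from moments of hitting times. Here the log-convexity (7) removes the need for a moment assumption.

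We can now bound the error of the drift estimator.

**Proposition 2.4.** *Assume* (H1) *and* (H2), *and let $A=A_{n(T)}$. For large $T$ and every $M\ge\sup_D|S_i|$,*

$$\sup_{x\in D}\mathbb E\big(S_{i,T,A}(x)-S_i(x)\big)^2\le C\Big[\omega(T)^2+M^2\big(q(T/16)+T^{-1}\big)\Big],$$

*where $C$ does not depend on $M$.*

*Proof.* By Proposition 2.2, $A$ is admissible. Put

$$\mathcal E(x)=|f_{T,A}(x)-Y_Tf(x)|+|\partial_if_{T,A}(x)-Y_T\partial_if(x)|.$$

Since $Y_T\mu(B)\le1$, Proposition 2.1(a) gives $\mathcal E(x)\le Cb(A)+|\xi_0|+|\xi_i|$. Propositions 2.1(b) and 2.2 then give

$$\mathbb E\,\mathcal E(x)^2\le C\omega(T)^2,\qquad\mathbb P\big(\mathcal E(x)>C\omega(T)\sqrt{\log T}\big)\le4/T.$$

We have $\omega(T)\sqrt{\log T}\to0$, $f\ge c$ on $D$, and $Y_T\ge\mu_T(\mathbf 1_B)$. So, outside an event of probability at most $C[q(T/16)+T^{-1}]$, both $Y_T\ge\varepsilon$ and $\mathcal E(x)\le\varepsilon f(x)/2$ hold. In that case $f_{T,A}(x)\ge\varepsilon f(x)/2$, and at the point $x$,

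$$\left|\frac{\partial_if_{T,A}}{2f_{T,A}}-S_i\right|=\frac{\big|(\partial_if_{T,A}-Y_T\partial_if)-2S_i(f_{T,A}-Y_Tf)\big|}{2f_{T,A}}\le C\,\mathcal E(x). \tag{9}$$

Truncation does not increase this error. On the exceptional event, the error is at most $2M$. ∎

If $S\in\Sigma(S^0)$, then $V-V^0$ is constant outside $D$, and we may take this constant to be zero. Then $V-V^0$ is bounded uniformly over the class, so $f$ and $f^0$ are uniformly comparable. The two equations agree until time $\tau$, and therefore

$$\mathbb P=(Z^0/Z)\,\mathbb P^0\quad\text{on }\{\tau>T\}, \tag{10}$$

as laws of the path on $[0,T]$. In particular $q\le Cq^0$. Proposition 2.4 with $M=L$ thus gives the upper bound in (4). Both terms of that bound are needed.

**Proposition 2.5.** *Let $S^0$ satisfy* (H1) *and $\|S^0\|_\beta<L$, and let $\|x\|<R$. For large $T$,*

$$\inf_{\tilde S}\sup_{S\in\Sigma(S^0)}\mathbb E\big(\tilde S-S_i(x)\big)^2\ge c\big[\omega(T)^2+q^0(T)\big].$$

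*Consequently, this minimax risk is $O(\omega(T)^2)$ if and only if $q^0(T)=O(\omega(T)^2)$.*

*Proof.* *Step 1: the recurrence term.* Fix a smooth $U$ supported in $D$ with $\partial_iU(x)=1$. For a small fixed $\delta>0$, the drift $S^1=S^0+\delta\nabla U$ belongs to $\Sigma(S^0)$. By (10), the risks of any estimator at $S^0$ and $S^1$ add up to at least $\frac12\delta^2\min(1,Z^0/Z^1)\,q^0(T)$.

*Step 2: a local perturbation.* For large $t$ we construct a smooth function $U_t$, supported in the ball of radius $t^{-c}$ about $0$, such that

$$\|U_t\|_\infty\le C,\qquad\|\nabla U_t\|_\beta\le C,\qquad\|\nabla U_t\|_2^2\le C/t,\qquad\partial_iU_t(0)\ge c\,\omega(t). \tag{11}$$

The Hölder norms here are taken along whole lines.

Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$, and put $\eta=1/(t(\log t)^\kappa)$. For $v\in I$, set

$$a=\eta^{1/\Theta(v)}\le\eta^{\rho_1},\qquad h_l=a^{p_l(v)},\qquad U^v(y)=a^{1+v}\,\frac{y_i}{h_i}\prod_l\chi(y_l/h_l).$$

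Since $G(v)=0$, we have $\partial_iU^v(0)=a^{1+v-u_i}=\eta^\rho$. By scaling,

$$\|\partial_kU^v\|_2\le Ca^{v-p_k(v)}\eta^{1/2},$$

and the Hölder norm of order $\beta_l$ of $\partial_kU^v$ in the $l$-th direction is at most

$$C\,a^{v-p_k(v)}\,a^{1-\beta_lp_l(v)}. \tag{12}$$

Both exponents in (12) are nonnegative. If $\kappa=0$, we may therefore take $U_t=U^v$.

If $\kappa=1$, recall that $I=[u_{k_0+1},u_{k_0}]$ with $k_0<i$. Take $J=\lfloor c_0\log t\rfloor$ equally spaced points $v_1,\dots,v_J$ spanning the middle third of $I$, and put $U_t=\sum_sU^{v_s}$. Then $\partial_iU_t(0)=J\eta^\rho\ge c\,\omega(t)$. The support and sup-norm conditions are clear. We check the other two conditions for each $\partial_kU_t$.

- If $k>k_0$, then $v_s-p_k(v_s)\ge c$. The factor $a^{v-p_k(v)}$ is at most a negative power of $t$ and absorbs the number $J$ of terms, in both norms.
- If $k\le k_0$, then $k\neq i$, so $\partial_kU^v$ vanishes outside the slab $\{h_k/2\le|y_k|\le h_k\}$. Here $h_k=\eta^{v/\Theta(v)}$, and $v/\Theta(v)$ has derivative at least $c$ on $I$. For small $c_0$, the $J$ slabs are therefore disjoint, and $\|\partial_kU_t\|_2^2\le CJ\eta\le C/t$. A line in a direction $l\ne k$ meets at most one slab, so (12) bounds the Hölder norm of the sum. For $l=k$ we have $1-\beta_kv_s\ge c$, and the last factor of (12) absorbs $J$.

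This proves (11).

*Step 3: the smoothness term.* For small $\delta$ and large $t$, the drift $S^1=S^0+\delta\nabla U_t(\cdot-x)$ belongs to $\Sigma(S^0)$. We have $|\log(f^1/f^0)|\le4\delta\|U_t\|_\infty$. By Girsanov's theorem, the Kullback divergence between the stationary laws on $[0,T]$ satisfies

$$\mathrm{KL}(\mathbb P^1,\mathbb P^0)\le4\delta\|U_t\|_\infty+\frac{\delta^2T}2\int\|\nabla U_t(\cdot-x)\|^2d\mu^1\le C\delta+C\delta^2T/t. \tag{13}$$

Take $t=T$ and $\delta$ small. By Pinsker's inequality, the two laws are at total variation distance at most $1/2$, while $S^1_i(x)-S^0_i(x)\ge c\,\omega(T)$. Le Cam's two-point bound shows that the minimax risk is at least $c\,\omega(T)^2$.

Together with Step 1, this proves the inequality. The last assertion follows from (4), because $\omega(T/16)\le C\omega(T)$. ∎

## 3. Almost sure behavior

We now select $A$ from the data, by a version of the Goldenshluger–Lepski rule [9]. The rule does not use $\beta$. It uses the kernel, the radius $R$ and a bound $M\ge\sup_B\|S\|$, and constants in this section may depend on $M$. We take $T$ to be an integer. For a real horizon one keeps the estimator computed at $\lfloor T\rfloor$, and the almost sure statement below remains valid.

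Write $\|g\|_*=\sup_D(|g|+|\partial_ig|)$ and

$$\lambda(A)=C_*\,(1+\sigma(A))\sqrt{\log T/T}.$$

Let $J=\lceil2\log_2T\rceil$. Let $\mathcal A_T$ be the family of all admissible sets of the form

$$\{j\in\mathbb N^d:2\max_l\alpha_lj_l+|j|\le n\},\qquad n\in\{0,\dots,J\},\quad\alpha\in\{1/J,2/J,\dots,N\}^d.$$

Let $\hat A$ be the first minimizer over $\mathcal A_T$, in some fixed order, of

$$\Xi(A)=\lambda(A)+\max_{A'\in\mathcal A_T}\big(\|f_{T,A'\setminus A}\|_*-\lambda(A')\big)_+ .$$

**Proposition 3.1.** *There is a constant $C_*$, depending only on $d,R,K,M$, such that under* (H1) *and* (H2), *for large $T$,*

$$\mathbb P\big(\|f_{T,\hat A}-Y_Tf\|_*>C\,\omega(T/\log T)\big)\le T^{-2}.$$

*Proof.* Let $A$ be admissible. Then $\|\nabla\partial_\nu K_A\|_\infty\le C\sum_{j\in A}2^{3|j|}\le CT^3$. For $g$ supported in $B$, we have $|\mu_T(g)-Y_T\mu(g)|\le2\|g\|_\infty$. So $\xi_\nu$ is a $CT^3$-Lipschitz function of $x\in D$. Apply Proposition 2.1(b) with $z=(4d+4)\log T$ on a $T^{-4}$-net of $D$ with at most $CT^{4d}$ points. For a suitable $C_*$ and large $T$, this gives

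$$\mathbb P\big(\|f_{T,A}-Y_TK_A*f\|_*>\lambda(A)\big)\le T^{-3}. \tag{14}$$

The family $\mathcal A_T$ has at most $C(\log T)^{d+1}$ members. With probability at least $1-T^{-2}$, none of the events (14) occurs for the sets $A$ and $A'\setminus A$ with $A,A'\in\mathcal A_T$. We work on this event.

Since $\lambda$ is increasing under inclusion, Proposition 2.1(a) gives, for every $A\in\mathcal A_T$,

$$\Xi(A)\le\lambda(A)+Cb(A),\qquad\|f_{T,A}-Y_Tf\|_*\le\lambda(A)+Cb(A).$$

By the definition of $\Xi$,

$$\|f_{T,\hat A\setminus A}\|_*\le\Xi(A)-\lambda(A)+\lambda(\hat A),\qquad\|f_{T,A\setminus\hat A}\|_*\le\Xi(\hat A)-\lambda(\hat A)+\lambda(A).$$

Adding these inequalities gives $\|f_{T,\hat A}-f_{T,A}\|_*\le2\Xi(A)$. Hence $\|f_{T,\hat A}-Y_Tf\|_*\le3[\lambda(A)+Cb(A)]$.

Finally, take $n=n(T/\log T)$ and $\alpha_l=\lceil J\beta_l\rceil/J$. The corresponding set $A$ satisfies $A_{n-2}\subset A\subset A_n$. By Proposition 2.2 with $t=T/\log T$, it is admissible and $\lambda(A)+b(A)\le C\omega(T/\log T)$. ∎

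**Proposition 3.2.** *Under* (H1) *and* (H2), *the estimator $\hat S_{i,T}=S_{i,T,\hat A}$ satisfies*

$$\limsup_{T\to\infty}\ \omega(T/\log T)^{-1}\sup_D|\hat S_{i,T}-S_i|\le C\quad\text{a.s.}$$

*Moreover, for large $T$,*

$$\mathbb E\sup_D|\hat S_{i,T}-S_i|^2\le C\big[\omega(T/\log T)^2+q(T/16)\big].$$

*Proof.* Suppose that $Y_T\ge\varepsilon$ and that the exceptional event of Proposition 3.1 does not occur. For large $T$, (9) then holds at every $x\in D$ with $A=\hat A$, and the uniform error is at most $C\omega(T/\log T)$. The ergodic theorem gives $Y_T\to1$ almost surely, so the Borel–Cantelli lemma proves the first assertion. The second follows from Proposition 2.3, since the error never exceeds $2M$. ∎

The almost sure bound needs no condition on $q$. For $\beta=(2,\dots,2)$ its rate is $(\log T/T)^{2/(d+4)}$, whereas Proposition 3.3 of [3] gives $T^{-1/(d+2)}$.

For this bound, $M$ need not be known either. Let $A=\{0,\dots,\lfloor\log\log T\rfloor\}^d$. Inequality (14), with $R+1$ in place of $R$, holds under (H1) alone. With the continuity of $\nabla f$, it shows that $\nabla f_{T,A}/(2f_{T,A})\to S$ uniformly on $B$, almost surely. So $\hat M=1+\lceil\sup_B\|\nabla f_{T,A}/(2f_{T,A})\|\rceil$ eventually lies in a finite deterministic set of valid bounds, and Proposition 3.2 applies to each of them.

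The uniform rate cannot be improved.

**Proposition 3.3.** *Let $S^0$ satisfy* (H1) *and $\|S^0\|_\beta<L$. For large $T$,*

$$\inf_{\tilde S}\sup_{S\in\Sigma(S^0)}\mathbb P\Big(\sup_D|\tilde S-S_i|\ge c\,\omega(T/\log T)\Big)\ge c .$$

*Moreover, the minimax value of $\mathbb E\sup_D|\tilde S-S_i|^2$ over $\Sigma(S^0)$ is at least $c[\omega(T/\log T)^2+q^0(T)]$.*

*Proof.* Take $t=T/\log T$ in (11). There are at least $T^{c}$ points $x_s$ such that the translates $U_t(\cdot-x_s)$ have disjoint supports inside $D$. For small $\delta$, the drifts $S^0$ and $S^0+\delta\nabla U_t(\cdot-x_s)$ belong to $\Sigma(S^0)$. Their $i$-th components are at mutual sup-norm distance at least $c\delta\,\omega(t)$. By (13), the Kullback divergences from $\mathbb P^0$ are at most $C\delta+C\delta^2\log T$. For small $\delta$, this is less than one tenth of the logarithm of the number of alternatives. Fano's bound, in the form of Theorem 2.5 of [15], gives the first assertion. The second follows from the first and from Step 1 of the proof of Proposition 2.5. ∎

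## 4. Examples

We begin with the critical exponent $p=1$, which is excluded in [3]. Polynomial mixing in this regime was studied by Veretennikov [16]. For $r>d/2$, let $\Sigma_r$ be the class of continuous gradient drifts that satisfy (H2) and

$$(S(y),y)\le-r\qquad\text{for }\|y\|\ge R.$$

**Proposition 4.1.** *Let $r>d/2$ and $\|x\|<R$, and let $L$ be large enough in terms of $d,R,\beta,r$. Then, as $T\to\infty$,*

$$\inf_{\tilde S}\sup_{S\in\Sigma_r}\mathbb E\big(\tilde S-S_i(x)\big)^2\asymp\omega_i(T)^2+T^{-(r-d/2)}.$$

*In particular, for $\beta=(2,\dots,2)$, the rate $T^{-4/(d+4)}$ is attainable over $\Sigma_r$ if and only if $r\ge\frac d2+\frac4{d+4}$.*

*Proof.* Outside $D$, the function $\|y\|^{2r}e^{2V(y)}$ is nonincreasing along rays. Hence (H1) holds, and $f(y)\le C\mu(B)\|y\|^{-2r}$ outside $D$. This also gives $\mu(B)\ge c$. Itô's formula for $\|X_t\|^2$ shows that $\mathbb E_y\tau\le\|y\|^2/(2r-d)$. Therefore

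$$q(t)\le C\int\min(1,\|y\|^2/t)\,\mu(dy). \tag{15}$$

This is $O(t^{-(r-d/2)})$ if $r<d/2+1$, and $O(t^{-1}\log t)=o(\omega(t)^2)$ otherwise. The upper bound follows from Proposition 2.4.

For the lower bound, take a smooth $V^0$ equal to $-r\log\|y\|$ for $\|y\|\ge R$, and let $L>\|S^0\|_\beta$. Then $\Sigma(S^0)\subset\Sigma_r$, and $\|S^0(y)\|\le r/\|y\|$ outside $D$. Let $T\ge1$, and suppose that

$$\|X_0\|\ge(r+R+2)\sqrt T,\qquad\sup_{t\le T}\|W_t\|\le\sqrt T.$$

As long as $\|X_t-X_0\|\le2\sqrt T$, the process is outside $D$ and its drift has norm less than $T^{-1/2}$. So the displacement cannot reach $2\sqrt T$ by time $T$, and $\tau>T$. By independence and Brownian scaling,

$$q^0(T)\ge c\,\mu^0\big(\|y\|\ge(r+R+2)\sqrt T\big)\ge c\,T^{-(r-d/2)}. \tag{16}$$

Proposition 2.5 completes the proof. ∎

Each drift considered in [3] belongs to $\Sigma_r$ for $\beta=(2,\dots,2)$, any given $r>d/2$, and suitable $R$ and $L$. Take $r=d/2+1$ and $M=\log T$ in Proposition 2.4. We recover the mean-square rate $T^{-4/(d+4)}$ for these drifts, in every dimension $d\ge2$, without knowing a bound on $S$.

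For a heavy-tailed example, take $S^0(y)=-\frac{d+1}2\,y/(1+\|y\|^2)$, whose invariant law is the Cauchy law, and let $R^2>d$. The arguments for (15) and (16) give $q^0(T)\asymp T^{-1/2}$. For $\beta=(2,\dots,2)$, the local minimax risk is thus of order $T^{-4/(d+4)}+T^{-1/2}$. Recurrence determines the rate when $d=2$ or $3$, and smoothness determines it when $d\ge4$.

We turn to the exponents. Since $\rho_i<1/2$, the slope $1-k\rho_i$ of $G$ is positive for $k=1,2$. So $\omega_i$ does not depend on $\beta_1$ when $i\ge2$, and it depends on neither $\beta_1$ nor $\beta_2$ when $i\ge3$. For instance,

$$\omega_d(T)=T^{-\beta_d/(2\beta_d+d)}\qquad\text{for }d=2,3.$$

The last component is then estimated as if the drift had smoothness $\beta_d$ in every direction.

A transition appears in dimension four. For $\beta=(2,2,2,b)$ with $b\ge2$,

$$\omega_4(T)=\begin{cases}T^{-b/(2b+4)},&b<4,\\ T^{-1/3}(\log T)^{2/3},&b=4,\\ T^{-(3b-2)/(7b+2)},&b>4,\end{cases}$$

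whereas the classical exponent is $\rho_1=2b/(7b+2)$.

The closest precedent concerns the invariant density. After the anisotropic bounds of Strauch [14], Amorino and Gloter [2] showed that the two roughest directions drop out of the polynomial minimax rate for $f$, and that a logarithmic factor may appear. In regression, observing derivatives is also known to improve rates [4]. Our last statement shows that, for the drift, the gain comes from the gradient condition.

**Proposition 4.2.** *Let $S^0(y)=-y$, $L>\|S^0\|_\beta$ and $\|x\|<R$. Consider all smooth drifts, gradient or not, that satisfy* (H2) *and equal $S^0$ outside $D$, each observed in its stationary regime. For every $i$ and large $T$, the minimax mean-square error for $S_i(x)$ over this class is at least $c\,T^{-2\rho_1}$.*

*Proof.* Put $a=T^{-\rho_1}$ and

$$S^1(y)=-y+\delta a\prod_l\chi\big((y_l-x_l)/a^{u_l}\big)\,e_i .$$

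For small $\delta$ and large $T$, this drift is in the class, and $\|S^1-S^0\|_2^2\le C\delta^2/T$. It has a unique invariant law $\mu^1$, whose second moment is bounded uniformly in $T$.

Let $P^0_s$ and $P^1_s$ be the two semigroups. Girsanov's theorem, Pinsker's inequality and the explicit Ornstein–Uhlenbeck kernel give, for $s\ge1$,

$$\|\mu^1-\mu^0\|_{TV}\le\|\mu^1P^1_s-\mu^1P^0_s\|_{TV}+\|\mu^1P^0_s-\mu^0\|_{TV}\le Ca\sqrt s+Ce^{-s}.$$

This tends to zero for $s=\log T$. If both equations are started from $\mu^0$, the Kullback divergence of the law under $S^0$ from the law under $S^1$ is $\frac T2\int\|S^1-S^0\|^2d\mu^0\le C\delta^2$. The stationary laws on $[0,T]$ are thus at total variation distance at most $C\delta+o(1)$. Since $S^1_i(x)-S^0_i(x)=\delta T^{-\rho_1}$, the two-point bound applies. ∎

For the gradient drifts in the same class, (15) gives $q(T)=O(1/T)$. Proposition 2.4 then yields the risk $O(\omega_i(T)^2)$, which is polynomially smaller than $T^{-2\rho_1}$ whenever $\beta_i>\beta_1$.
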